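# Profiled Local Polynomial Regression in the Generalized Single Index Model: Optimal Rates and Limit Laws with Rough Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise inference in the model $\mathbb E[Y\mid X=x]=f(g(x))$, $x\in\mathbb R^d$, where the index $g$ is $\beta$-Hölder and the link $f$ may jump on a dense set. For links of bounded variation and every $\beta\ge2$, Saidi and Kuchibhotla (2026) proved central limit theorems and the rates $n^{-1/(d+4)}$ for the direction of $\nabla g$ and $n^{-1/(d+2)}$ for the conditional mean. We improve these rates to $n^{-(\beta-1)/(2\beta+d)}$ and $n^{-\beta/(2\beta+d)}+n^{-1/3}$, for every $\beta>1$ and at almost every point where $f'(g)\nabla g\neq0$. We show that the exponents are minimax optimal, and we prove a joint central limit theorem under arbitrarily mild undersmoothing. The earlier results need three derivatives of the covariate density. Ours need local upper and lower bounds and, for the limit theorem, continuity at the query point. If the density is Lipschitz, bounded variation can be dropped as well: the link need only have a nonzero derivative at one point. The estimator is a sequence of linear least squares fits.

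## 1 Introduction

A single-index model describes the regression function $\mu(x)=\mathbb E[Y\mid X=x]$ through one scalar summary of the covariate. Classically that summary is linear. In the generalized model it is an unknown smooth function:
$$Y=f(g(X))+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad X\in\mathbb R^d,\ d\ge2. \tag{1}$$
From $n$ independent observations we wish to estimate, at a query point $x_0$, the mean $\mu(x_0)$ and the unit normal $\nu$ to the level set of $g$.

The difficulty is that $\mu$ does not inherit the smoothness of $g$. If $f(t)=t+\sum_j2^{-j}\mathbb 1\{t\ge t_j\}$, where $(t_j)$ enumerates the rationals, then $\mu$ has jumps in every ball on which $g$ is not constant. Saidi and Kuchibhotla (2026) showed that a density-weighted local linear fit, which they call LLSIR, is nevertheless asymptotically normal at almost every point. Their rates do not improve with the smoothness $\beta$ of $g$, and they leave the pointwise minimax rate open.

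We determine the minimax exponents at points where $\nabla\mu\ne0$, and we extend the limit theory to estimators that attain them. The table compares the unsquared errors.

| | Saidi and Kuchibhotla ($\beta\ge2$) | This paper ($\beta>1$) |
|---|---|---|
| Unit direction | $n^{-1/(d+4)}$ | $n^{-(\beta-1)/(2\beta+d)}$ |
| Mean, link of bounded variation | $n^{-1/(d+2)}$ | $n^{-\beta/(2\beta+d)}+n^{-1/3}$ |
| Mean, $\alpha$-smooth link | $n^{-2/(d+4)}$ for $\alpha=2$ | $n^{-\beta/(2\beta+d)}+n^{-\alpha/(2\alpha+1)}$ |
| Covariate density | three derivatives | locally bounded above and below |

In particular, the direction is estimated as accurately as if the link were linear, at a rate that approaches $n^{-1/2}$ as $\beta$ grows.

The method rests on two ideas. First, we compare responses only within thin slabs of the current estimate of the index. The roughness of $f$ then enters the next estimate multiplied by the current error, so iteration removes it. Second, the same iteration applied to two distant balls identifies the points of the second ball that lie on the level set through $x_0$. We can therefore average responses along that level set, far outside the localization window.

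### 1.1 Related Work

*Generalized single-index regression.* The closest work is Saidi and Kuchibhotla (2026), from which we take the problem and the almost-everywhere treatment of links of bounded variation. Their estimator localizes the density weighting of Newey and Ruud (2005), which relies on the linear conditional expectation property of Li and Duan (1989). We estimate no density. Wu and Maggioni (2026a,b) obtain rates with dimension-free exponents when $g$ is the projection onto a curve or manifold, and Horowitz and Mammen (2007) treat additive $g$. We impose no such structure.

*Compositional function estimation.* For Hölder links with $\alpha\ge1$, our rate for the mean is known in integrated loss, up to logarithms (Baraud and Birgé, 2014; Schmidt-Hieber, 2020). Those bounds use model selection or global empirical risk minimization. They do not cover jumps and give no direction estimate or limit law.

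Juditsky, Lepski and Tsybakov (2009) find the sup-norm minimax rate in white noise for $\alpha,\beta\le2$. For $\alpha=1$ and $\beta=2$ it is $(\log n/n)^{2/(d+5)}$, whereas we obtain $n^{-2/(d+4)}$. For a linear index, the worst-case pointwise rate contains a logarithm (Lepski and Serdyukova, 2014; Serdyukova, 2026), which ours does not. There is no conflict, because those classes allow $\nabla\mu(x_0)=0$; see Remark 3.6.

*Semiparametric tools.* Several of our ingredients are classical. The update is a Gauss–Newton type step for profile least squares (Ichimura, 1993), computed by partialling out as in Robinson (1988) and Chen (1988). Hristache, Juditsky and Spokoiny (2001) refine a linear index iteratively. Rounding to a lattice is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). Matching points with equal regression values appears in Lewbel and Linton (2007), and our last step is a regression on a generated covariate (Mammen, Rothe and Schienle, 2012). Our contribution is the contraction for a nonlinear index with a rough link and rough design, its use on pairs of balls, and the resulting limit theory.

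### 1.2 Overview

The rest of this section states the assumptions. Section 2 defines the estimator. Section 3 gives its expansion, limit law and rates, followed by lower bounds. Section 4 applies the results to projections onto a curve. The longer proofs are in the appendices.

### 1.3 Notation

We translate so that $x_0=0$. The Euclidean norm is $|\cdot|$, the closed ball is $\mathcal B(x,r)$, and $\mathcal B=\mathcal B(0,1)$. The first basis vector is $e_1$, and $z'=(z_2,\dots,z_d)$.

Put $k=\lceil\beta\rceil-1$. The norm $\|g\|_{C^\beta}$ is the largest of the sup norms of the partial derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. The pointwise variation of $\varphi$ on an interval $I$ is $\operatorname{pV}(\varphi,I)$. Positive constants $c,C$ may change from line to line and depend only on $d$ and the quantities $\alpha,\beta,L,\omega$ below.

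### 1.4 Setting and assumptions

Fix $\beta>1$, $\alpha\in[1,\beta]$, $L\ge3$, and a positive nondecreasing function $\omega$ on $(0,\infty)$ with $\omega(0+)=0$. Write $t_0=g(0)$.

**Assumption 1 (Regular point).** Model (1) holds with a Borel link $f$, and:

1. On $\mathcal B(0,1/L)$, the covariate has a density $p$ with $1/L\le p\le L$, and $\mathbb E[|\varepsilon|^3\mid X=x]\le L$.
2. On that ball $\|g\|_{C^\beta}\le L$, and $|\nabla g(0)|\ge1/L$.
3. We have $|f(t_0)|\le L$ and $1/L\le|f'(t_0)|\le L$. The remainder $f^\sharp(t)=f(t)-f(t_0)-f'(t_0)(t-t_0)$ satisfies $|f^\sharp(t)|\le s\,\omega(s)$ for $|t-t_0|\le s\le1/L$. Some polynomial $q$ of degree less than $\alpha$ satisfies $|f(t_0+s)-q(s)|\le L|s|^\alpha$ for $|s|\le1/L$.
4. **Either** (a) $\operatorname{pV}(f^\sharp,[t_0-s,t_0+s])\le s\,\omega(s)$ for $s\le1/L$, **or** (b) $p$ is $L$-Lipschitz on $\mathcal B(0,1/L)$.

Let $\mathcal P$ be the class of laws satisfying Assumption 1. For $\alpha=1$, item 3 holds for some $L$ and $\omega$ as soon as $f'(t_0)$ exists and is nonzero. Under 4(b) nothing else is asked of the link. Alternative 4(a) covers links of bounded variation without any smoothness of $p$.

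**Proposition 1.1.** *Suppose that, on an open set of full $P_X$-measure, $g$ is locally $\beta$-Hölder and the functions $p$, $1/p$ and $\mathbb E[|\varepsilon|^3\mid X=x]$ are locally bounded. Let $f$ be right-continuous and of locally bounded variation. Then $f'(g(x_0))$ exists for $P_X$-almost every $x_0$ with $\nabla g(x_0)\ne0$. At almost every such point where it is nonzero, Assumption 1 holds with $\alpha=1$ and 4(a), for some $L$ and $\omega$.*

*Proof.* Let $D^{\rm s}f$ be the singular part of the distributional derivative of $f$. Lebesgue's differentiation theorems (Rudin, 1987, Chapter 7) give, for almost every $t_0$,
$$\operatorname{pV}(f^\sharp,[t_0-s,t_0+s])\le\int_{t_0-s}^{t_0+s}|f'(t)-f'(t_0)|\,dt+|D^{\rm s}f|([t_0-s,t_0+s])=o(s).$$
Where $\nabla g\neq0$, the function $g$ is locally a coordinate of a $C^1$ diffeomorphism. The exceptional values of $t_0$ therefore have a null preimage there. ∎

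*Polynomial conditional expectations.* Our limit covariance is computed from a higher-degree form of the linear conditional expectation property. It is classical in the theory of ridge functions (Logan and Shepp, 1975).

**Lemma 1.2.** *Let $Z$ be uniform on $\mathcal B$, let $w\ne0$, and let $F$ be a polynomial of degree at most $k$. Then $\mathbb E[F(Z)\mid w^\top Z]$ is a polynomial in $w^\top Z$ of degree at most $k$.*

*Proof.* Rotate $w$ onto the first axis. Given $Z_1$, the vector $Z'$ is uniform on a ball of radius $(1-Z_1^2)^{1/2}$. A monomial of degree $j$ in $Z'$ thus has conditional mean zero for odd $j$, and a multiple of $(1-Z_1^2)^{j/2}$ for even $j$. ∎

### 1.5 Identifiability

Under Assumption 1, $\mu$ is differentiable at $0$ and $\nabla\mu(0)=f'(t_0)\nabla g(0)\neq0$. Our directional target is $\nu=\nabla\mu(0)/|\nabla\mu(0)|$. Saidi and Kuchibhotla impose the same nonvanishing, almost everywhere, to identify the span of $\nabla g$.

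The index itself can be reparametrized freely. Suppose $|\partial_1g(0)|\ge\frac12\max_j|\partial_jg(0)|$, and put $\phi(t)=g(te_1)$. Near $0$ this function is monotone and has a $\beta$-Hölder inverse. Replacing $(f,g)$ by $(f\circ\phi,\phi^{-1}\circ g)$ gives
$$g(te_1)=t,\qquad w:=\nabla g(0)\ \text{ with }\ w_1=1,\ |w_j|\le2,\qquad a:=f'(0)=\partial_1\mu(0). \tag{2}$$
The new remainder is $f^\sharp(\phi(t))+f'(t_0)\{\phi(t)-t_0-\phi'(0)t\}$, and the new $q$ is a Taylor polynomial of $q(\phi-t_0)$. Hence Assumption 1 persists, with $L$ and $\omega$ replaced by quantities that depend only on the original constants.

## 2 Estimation procedure

Fix a bandwidth $h$. Let $D_0=\mathcal B(0,h)$, and for $|\xi|\ge3h$ let $D_\xi=\mathcal B(0,h)\cup\mathcal B(\xi,h)$. On each ball we use the local coordinate $z=(x-\text{center})/h\in\mathcal B$. On $D=D_\xi$, let the vector $\Phi$ list the following functions, each extended by zero outside its ball:

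- on $\mathcal B(0,h)$, the monomials in $z$ of degree at most $k$ other than $1,z_1,\dots,z_1^k$;
- on $\mathcal B(\xi,h)$, if $\xi\ne0$, all monomials in $z$ of degree at most $k$.

By (2), the natural approximations of $g/h$ on $D$ are
$$G_\theta=z_1+\theta^\top\Phi. \tag{3}$$

Split the sample into parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of sizes $m$, $n-2m$ and $m$. Set
$$N=(n-2m)h^d,\qquad \tau=\frac1{h\sqrt N}.$$
Let $\bar Y_i$ be $Y_i$ clipped to $[-\sqrt N,\sqrt N]$, and let $[\theta]$ be $\theta$ with each entry rounded to $\tau\mathbb Z$. The *slabs* of $\theta$ are the sets $\{x\in D:\lfloor G_\theta(x)/\tau\rfloor=j\}$, $j\in\mathbb Z$. A slab can meet both balls.

Given a pilot estimate $\tilde a$ of $a$, define an update $S(\theta)$ as follows. Using the observations of $\mathcal D_1$ in $D$, regress
$$\bar Y_i/(\tilde ah)-G_\theta(X_i)$$
on $\Phi(X_i)$ and the indicators of the occupied slabs. Then $S(\theta)$ is $\theta$ plus the fitted coefficient of $\Phi$. The indicators serve to absorb the nonlinear part of the link.

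**Algorithm 1 (Profiled local polynomial regression).** The inputs are $m$ and radii $b<h<\rho$.

1. *Pilot.* Let $\tilde\mu(\xi)$ and $\tilde v(\xi)$ be the intercept and slope from regressing $\bar Y_i$ on $X_i-\xi$, over the observations of $\mathcal D_0$ in $\mathcal B(\xi,h)$. Permute the coordinates so that the first entry $\tilde a$ of $\tilde v(0)$ is largest in modulus.
2. *Centers.* For each $\xi'\in3h\mathbb Z^{d-1}$ with $0<|\xi'|\le\rho$, choose $\xi=(u,\xi')$ to minimize $|\tilde\mu(\xi)-\tilde\mu(0)|$ over $u\in h^2\mathbb Z\cap[-4d\rho,4d\rho]$. Let $\mathcal C$ be the set of these $M\asymp(\rho/h)^{d-1}$ centers.
3. *Index fits.* For each $\xi\in\{0\}\cup\mathcal C$, work on $D_\xi$. Start from $\theta^{(0)}=[\tilde\theta]$, where $G_{\tilde\theta}=\tilde v(0)^\top z/\tilde a$. Iterate $\theta^{(j+1)}=[S(\theta^{(j)})]$, and set $\hat\theta_\xi=S(\theta^{(J)})$ with $J=\lceil\log_2n\rceil$.
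4. *Direction.* Return $\hat\nu=\hat v/|\hat v|$, where $\hat v=\tilde a\,\nabla_zG_{\hat\theta_0}(0)$.
5. *Mean.* On $\mathcal B(\xi,h)$, $\xi\in\mathcal C$, put $\hat g=hG_{\hat\theta_\xi}$. Let $T$ index the observations of $\mathcal D_2$ in these balls with $|\hat g(X_i)|\le b$. Over $T$, regress $Y_i$ on a polynomial of degree $\lceil\alpha\rceil-1$ in $\hat g(X_i)$. Return the intercept $\hat\mu=\sum_{i\in T}W_iY_i$.

If a step is undefined, the output is arbitrary. For fixed $d$ and $\beta$ and the tuning below, a direct implementation takes $O(n^2)$ arithmetic operations.

## 3 Asymptotics of the Estimator

**Assumption 2 (Tuning).** We have $n/\log n\le m\le n/3$ and
$$\frac{nh^{d+2}}{(\log n)^4}\to\infty,\qquad nh^{2\beta+d}\le1,\qquad \frac bh\to0,\qquad\frac h\rho\to0,\qquad mb\rho^{d-1}\to\infty.$$
Also $\rho\le\rho_0$, for a sufficiently small constant $\rho_0=\rho_0(d,\alpha,\beta,L,\omega)$.

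**Assumption 3 (For limit laws only).** The functions $p$ and $\sigma^2(x)=\mathbb E[\varepsilon^2\mid X=x]$ are continuous at $0$, $\sigma^2(0)>0$, and $\rho\to0$.

Let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $k$ in $L^2(\mathcal B,dz)$. Define the random polynomials
$$E_\xi(z)=\frac1{p(0)N}\sum_{i\in\mathcal D_1:\,X_i\in\mathcal B(\xi,h)}\mathcal K\Big(z,\frac{X_i-\xi}h\Big)\varepsilon_i .$$
Thus $E_0$ is the leading stochastic term of ordinary local polynomial regression of degree $k$. It governs our estimator too, although $\mu$ need not be continuous on any neighborhood of $0$.

**Lemma 3.1 (Error expansion).** *Under Assumptions 1–3,*
$$\hat\nu-\nu=\frac{(I_d-\nu\nu^\top)\nabla E_0(0)}{h\,|\nabla\mu(0)|}+O_P(h^{\beta-1})+o_P(\tau),$$
$$\hat\mu-\mu(0)=E_0(0)+\sum_{i\in T}W_i\varepsilon_i+O_P(h^\beta+b^\alpha)+o_P(N^{-1/2}).$$

The proof is in Appendix A.4. For our main result, put $\kappa_0=\int_{\mathcal B}\mathcal K(0,z)^2dz$ and $\kappa_1=\int_{\mathcal B}\{\partial_1\mathcal K(0,z)\}^2dz$, where the derivative acts on the first argument.

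**Theorem 3.2 (Central limit theorem).** *Suppose Assumptions 1–3 hold, $nh^{2\beta+d}\to0$, and $b^{2\alpha}\min\{N,mb\rho^{d-1}\}\to0$. Then*
$$\Big(\frac{\hat\mu-\mu(0)}{s_n},\ \sqrt{Nh^2}\,(\hat\nu-\nu)\Big)\overset d\to\mathcal N\big(0,\operatorname{diag}(1,\Sigma)\big),$$
*where*
$$s_n^2=\sigma^2(0)\Big\{\frac{\kappa_0}{p(0)N}+\sum_{i\in T}W_i^2\Big\},\qquad \Sigma=\frac{\kappa_1\sigma^2(0)}{p(0)|\nabla\mu(0)|^2}(I_d-\nu\nu^\top).$$
*Moreover, $\sum_TW_i^2\asymp(mb\rho^{d-1})^{-1}$ with probability tending to one.*

The proof is in Appendix A.5. The unknowns $p(0)$, $\sigma^2(0)$ and $|\nabla\mu(0)|$ are consistently estimated by the normalized count in $\mathcal B(0,h)$, the sample variance of the responses there, and $|\tilde v(0)|$. The theorem therefore gives confidence regions.

**Remark 3.3 (Comparison with LLSIR).** Let $\beta<\alpha d$. Take $m=\lceil n/\log n\rceil$, $\rho=1/\log n$, $b=n^{-1/(2\alpha+1)}$ and $h=n^{-1/(2\beta+d)}/\ell_n$, where $\ell_n\le\log n$ tends to infinity arbitrarily slowly. Then $N\sim nh^d$ and the second term of $s_n^2$ is negligible. Hence
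$$\sqrt{nh^d}\,(\hat\mu-\mu(0))\overset d\to\mathcal N\big(0,\kappa_0\sigma^2(0)/p(0)\big).$$
So neither the rough link nor the sample splitting changes the limit law of local polynomial regression.

For $\beta=2$ we have $\kappa_0=1/\operatorname{vol}(\mathcal B)$ and $\kappa_1=(d+2)/\operatorname{vol}(\mathcal B)$, which are the constants of Saidi and Kuchibhotla. Their centered limits require $nh^{d+4}\to0$ for the gradient and, when the link only has bounded variation, $nh^{d+2}=O(1)$ for the mean. Here both conditions are replaced by $nh^{d+2\beta}\to0$.

The rates do not need Assumption 3, and they hold uniformly.

**Theorem 3.4 (Rates).** *Take $m=\lfloor n/3\rfloor$, a fixed $\rho\in(0,\rho_0]$, $h=n^{-1/(2\beta+d)}$ and $b=n^{-1/(2\alpha+1)}$. Then, uniformly over $\mathcal P$,*
$$|\hat\nu-\nu|=O_P\big(n^{-\frac{\beta-1}{2\beta+d}}\big),\qquad|\hat\mu-\mu(0)|=O_P\big(n^{-\frac\beta{2\beta+d}}+n^{-\frac\alpha{2\alpha+1}}\big).$$
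*If $\beta<\alpha d$, the same holds with $\rho=1/\log n$.*

**Theorem 3.5 (Lower bounds).** *Let $h$ and $b$ be as in Theorem 3.4. For all large $n$ and all estimators $\check\nu$ and $\check\mu$,*
$$\sup_{P\in\mathcal P}P\big(|\check\nu-\nu|\ge ch^{\beta-1}\big)\ge c,\qquad \sup_{P\in\mathcal P}P\Big(|\check\mu-\mu(0)|\ge c\big[h^\beta+\min\{b^\alpha,b\,\omega(b)\}\big]\Big)\ge c .$$

The proofs are in Appendices A.3 and A.6. The bounds for the direction always match. Those for the mean match if $\beta\le\alpha d$, and also if $\omega(s)\ge cs^{\alpha-1}$ for small $s$, which is the natural case when $\alpha>1$. For $\alpha=1$ and $\beta>d$ they differ by at most the factor $\omega(n^{-1/3})$. Since $\omega$ may decay arbitrarily slowly, the exponent $1/3$ cannot be improved for links of bounded variation.

**Remark 3.6 (Points where the link is flat).** Saidi and Kuchibhotla expected the integrated minimax rate to hold pointwise. Theorems 3.4 and 3.5 confirm this at regular points. It fails without a condition such as $f'(t_0)\ne0$, by a two-point version of the lower bound of Juditsky, Lepski and Tsybakov (2009).

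Take the design, noise and bump $\psi$ of Appendix A.6. Let $f(t)=cs^\alpha\psi(t/s)$, and compare the indices $x_1$ and $x_1+3s\psi(c|x|/s^{1/\beta})$. The regression functions differ by $cs^\alpha$ at $0$, by no more anywhere, and only on a set of volume $O(s^{1+(d-1)/\beta})$. This gives the lower bound $n^{-\alpha/(2\alpha+1+(d-1)/\beta)}$, which is slower than Theorem 3.4 when $\beta>d(\alpha-1)+1$.

We claim no improvement at flat points. There the guarantee $n^{-1/(d+2)}$ can be kept, up to any factor $\ell_n\to\infty$. One clips $\hat\mu$ to within $\ell_nn^{-1/(d+2)}$ of the average response in $\mathcal B(0,n^{-1/(d+2)})$. In the setting of Theorem 3.4, this clipping is inactive with probability tending to one.

## 4 Example: projection onto a curve

Let $g=\Pi$ return the parameter of the closest point on an injective constant-speed curve $\gamma:[0,1]\to\mathbb R^d$ of class $C^{\beta+1}$, with integer $\beta\ge2$. Suppose the covariates have bounded support and a continuous density, and that their support projects to interior parameters.

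Saidi and Kuchibhotla (2026, Section 4) show that there is an open set of full $P_X$-measure on which $\Pi(x)$ is unique and is a nondegenerate root of $\langle x-\gamma(t),\gamma'(t)\rangle=0$. On that set $\Pi$ is $C^2$ and $\nabla\Pi$ is a nonzero multiple of $\gamma'(\Pi)$. The implicit function theorem then makes $\Pi$ of class $C^\beta$ there. Proposition 1.1 and Theorem 3.4 give the following.

**Corollary 4.1.** *Let the link and noise be as in Proposition 1.1. At $P_X$-almost every $x_0$ with $f'(\Pi(x_0))\neq0$, Algorithm 1 tuned as in Theorem 3.4 with $\alpha=1$ estimates the unit tangent, up to sign, at rate $n^{-(\beta-1)/(2\beta+d)}$. It estimates $\mu(x_0)$ at rate $n^{-\beta/(2\beta+d)}+n^{-1/3}$.*

For $C^3$ curves the rate for the mean improves from $n^{-1/(d+2)}$ to $n^{-2/(d+4)}$. The corollary uses only the smoothness of $\Pi$, and we do not claim optimality within this submodel.

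## 5 Conclusion

At a regular point, the roughness of the link does not affect the rate or the limit law for the index direction. For the conditional mean it adds only a one-dimensional term. With a link of bounded variation, neither conclusion requires a smooth covariate density. Our tuning uses $\alpha$ and $\beta$, and we have not addressed adaptation to them.

## Appendix A. Proofs of key results

Throughout, $n$ is large. The symbol $o(1)$ denotes a deterministic null sequence that does not depend on $\theta$, on $\xi$ or on the pilot sample. Bounds that do not invoke Assumption 3 are uniform over $\mathcal P$.

"With high probability" means with probability at least $1-n^{-2}$. We apply the Bernstein and Hoeffding inequalities with failure probability $n^{-C}$ for large $C$, so union bounds over polynomially many events are allowed.

Let $\bar\varepsilon=\bar Y-\mathbb E[\bar Y\mid X]$. Near $0$ we have $\mathbb E[|Y|^3\mid X]\le C$, and hence
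$$|\mathbb E[\bar Y\mid X]-\mu(X)|\le C/N,\qquad|\bar\varepsilon|\le2\sqrt N,\qquad\mathbb E[(\bar\varepsilon-\varepsilon)^2\mid X]\le C/\sqrt N. \tag{A.1}$$
Assumption 2 gives
$$h^{\beta-1}\le\tau,\qquad\tau\log^2n\to0,\qquad h\log n\to0,\qquad N^{-1/2}=h\tau. \tag{A.2}$$

### A.1 The pilot

**Lemma A.1.** *With high probability, $|\tilde v(0)-\nabla\mu(0)|=o(1)$ and $|g(\xi)-t_0|=o(h)$ for all $\xi\in\mathcal C$.*

*Proof.* Over all orderings of the coordinates there are $O(h^{-d-1})=O(n)$ candidate centers, counting $0$. Their balls lie in $\mathcal B(0,6d\rho)$.

By Bernstein's inequality, each Gram matrix of the vectors $(1,(X_i-\xi)/h)$, divided by $mh^d$, has eigenvalues in $[c,C]$. So $\tilde\mu(\xi)$ and $h\tilde v(\xi)$ combine $O(mh^d)$ responses with weights $O(1/(mh^d))$. Conditionally on the covariates, Bernstein's inequality bounds the contribution of $\bar\varepsilon$ by
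$$C\sqrt{\frac{\log n}{mh^d}}+C\frac{\sqrt N\log n}{mh^d}\le Ch\tau\log^2n=o(h).$$

Put $s_\xi=|g(\xi)-t_0|+Ch\le C\rho$. On $\mathcal B(\xi,h)$, the function $\mu$ differs from
$$\mu(0)+f'(t_0)\{g(\xi)-t_0+\nabla g(\xi)^\top(x-\xi)\}$$
by at most $s_\xi\omega(s_\xi)+Ch^{\min(\beta,2)}$. The fit reproduces affine functions, so (A.1) gives
$$\big|\tilde\mu(\xi)-\mu(0)-f'(t_0)(g(\xi)-t_0)\big|+h\big|\tilde v(\xi)-f'(t_0)\nabla g(\xi)\big|\le Cs_\xi\omega(s_\xi)+o(h).$$
Taking $\xi=0$ proves the first claim. In particular, $|\partial_1g(0)|\ge\frac12\max_j|\partial_jg(0)|$ after the permutation.

For small $\rho_0$ we have $|\nabla g-\nabla g(0)|\le|\partial_1g(0)|/2$ on $\mathcal B(0,6d\rho_0)$. Then $g(u,\xi')=t_0$ has a root with $|u|\le(4\sqrt{d-1}+1)\rho$. Each column therefore contains a candidate with $|g-t_0|\le Ch^2$, and for that candidate the criterion of step 2 is $o(h)$. The selected center thus satisfies
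$$|g(\xi)-t_0|\le Cs_\xi\omega(s_\xi)+o(h).$$
Choose $\rho_0$ so that $C\omega(s_\xi)\le\frac12$. The last display gives first $s_\xi\le Ch$, and then $|g(\xi)-t_0|=o(h)$. ∎

Until Appendix A.6 we condition on a pilot sample satisfying Lemma A.1, and we use the normalization (2).

### A.2 The index fits

Fix $D=D_\xi$ and regard it as one or two copies of $\mathcal B$. Let $\mathbb P_NF$ be $N^{-1}$ times the sum of $F$ over the observations of $\mathcal D_1$ in $D$. For a function $F$ of the covariate, $\mathbb E\,\mathbb P_NF=\int_DFp\,dz$.

Put $G=g/h$. Let $G_{\theta^*}$ be its Taylor polynomial of degree $k$ at the center of each ball, which has the form (3) by (2). Define $\theta^\circ$ by $G_{\theta^\circ}=w^\top z$. Taylor's theorem and Lemma A.1 give
$$\begin{gathered}|G-G_{\theta^*}|+|\nabla_z(G-G_{\theta^*})|\le Ch^{\beta-1},\\ |\theta^*-\theta^\circ|\le C\rho^{\min(\beta-1,1)}+o(1),\qquad|\theta^{(0)}-\theta^\circ|=o(1).\end{gathered}\tag{A.3}$$
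Let $\eta_0$ be the small constant of Appendix B, and let $\Theta$ be the set of lattice points within $\eta_0$ of $\theta^\circ$. Its cardinality is polynomial in $n$. Choose $\rho_0$ so that $|\theta^*-\theta^\circ|\le\eta_0/4$ and $\frac12\le\partial_1G\le\frac32$.

Define $r(t)=\{f(ht)-f(0)\}/(\tilde ah)-t$. For every fixed $C_0$, Assumption 1 and $\tilde a=a+o(1)$ give
$$\sup_{|t|\le C_0}|r(t)|=o(1),\qquad\text{and under 4(a),}\quad\operatorname{pV}(r,[-C_0,C_0])=o(1). \tag{A.4}$$

For a bounded function $F$ on $D$, we use three centerings:

- $\hat F_\theta$ is $F$ minus its sample mean in the slab of $\theta$;
- $F_\theta$ is $F$ minus its $p$-weighted mean in that slab;
- $F^\circ$ is $F$ minus its conditional mean given $w^\top z$, under the uniform law on $D$.

Set
$$\hat\Gamma_\theta=\mathbb P_N[\hat\Phi_\theta\hat\Phi_\theta^\top],\qquad\Gamma_\theta=\int_D\Phi_\theta\Phi_\theta^\top p\,dz,\qquad\Gamma^\circ=\int_D\Phi^\circ\Phi^{\circ\top}dz.$$

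**Lemma A.2.** *With high probability, the covariates satisfy $\mathbb P_N1\le C$ and, for all $\theta\in\Theta$,*
$$\hat\Gamma_\theta\succeq cI,\qquad\big|\mathbb P_N[\hat\Phi_\theta\,r(G)]\big|\le o(1)(|\theta-\theta^*|+\tau).$$
*Under Assumption 3 they also satisfy $\mathbb P_N|\hat\Phi_\theta-\Phi^\circ|^2=o(1)$ and $\hat\Gamma_\theta=p(0)\Gamma^\circ+o(1)$, for all $\theta\in\Theta$ with $|\theta-\theta^*|\le\tau\log n$.*

*Proof.* The bound on $\mathbb P_N1$ is Bernstein's inequality. Let $F$ and $H$ be among $r(G)$ and the entries of $\Phi$.

Condition on the slab memberships. In a slab with $n_j\ge1$ observations, Hoeffding's inequality bounds the difference between the two means of $F$ by $C\sqrt{\log n/n_j}$. There are at most $C/\tau$ nonempty slabs, so
$$\mathbb P_N|\hat F_\theta-F_\theta|^2\le\frac{C\log n}{N\tau}=Ch^2\tau\log n=o(\tau).$$
Orthogonality within slabs gives
$$\mathbb P_N[\hat F_\theta H]=\mathbb P_N[F_\theta H_\theta]-\mathbb P_N[(F_\theta-\hat F_\theta)(H_\theta-\hat H_\theta)].$$
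By Bernstein's inequality, $\mathbb P_N[F_\theta H_\theta]$ is within $C\sqrt{\log n/N}=o(\tau)$ of its mean. Hence
$$\mathbb P_N[\hat F_\theta H]=\int_DF_\theta H\,p\,dz+o(\tau).$$
The two displayed claims now follow from Lemmas B.2 and B.3. The remaining claims follow from Lemma B.1(ii), together with Bernstein's inequality for $\mathbb P_N|\Phi_\theta-\Phi^\circ|^2$. ∎

**Proposition A.3.** *There is an event $\mathcal E_\xi$, determined by $\mathcal D_1$ and of probability at least $1-2n^{-2}$, on which $|\hat\theta_\xi-\theta^*|=o(1)$. Moreover,*
$$\mathbb E\big[|\hat\theta_\xi-\theta^*|^2\mathbb 1_{\mathcal E_\xi}\big]\le C\tau^2. \tag{A.5}$$
*Under Assumption 3, the vector $\Lambda=(p(0)\Gamma^\circ)^{-1}\mathbb P_N[\Phi^\circ\varepsilon]/(ah)$ satisfies*
$$\mathbb E\big[|\hat\theta_\xi-\theta^*-\Lambda|\,\mathbb 1_{\mathcal E_\xi}\big]\le Ch^{\beta-1}+o(\tau), \tag{A.6}$$
$$ah\,\Lambda^\top\Phi=E_\xi(z)-E_0\big((w^\top z)e_1\big)\quad\text{on }\mathcal B(\xi,h). \tag{A.7}$$

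*Proof.* **One step.** Condition on covariates satisfying Lemma A.2. By (A.1) and (A.3), the working response equals
$$\frac{\mu(0)}{\tilde ah}+(\theta^*-\theta)^\top\Phi+r(G)+\frac{\bar\varepsilon}{\tilde ah}+O\big(h^{\beta-1}+\tau N^{-1/2}\big).$$
The fitted coefficient of $\Phi$ is $\hat\Gamma_\theta^{-1}\mathbb P_N[\hat\Phi_\theta\cdot\text{response}]$, and the constant drops out. Put $\zeta_\theta=\hat\Gamma_\theta^{-1}\mathbb P_N[\hat\Phi_\theta\bar\varepsilon]/(\tilde ah)$. Lemma A.2 gives
$$|S(\theta)-\theta^*-\zeta_\theta|\le Ch^{\beta-1}+o(1)(|\theta-\theta^*|+\tau),\qquad\theta\in\Theta. \tag{A.8}$$

**The noise.** The vector $\zeta_\theta/\tau$ is a sum of independent centered terms. By (A.1), each is bounded by $C$ and their total variance is at most $C$. Hence $\mathbb P(|\zeta_\theta|>u\tau)\le Ce^{-cu}$. Define
$$U=\tau^{-1}\max_{\theta\in\Theta}\big(|\zeta_\theta|-\tfrac14|\theta-\theta^*|\big)_+ .$$
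The lattice has mesh $\tau$ and fixed dimension, so
$$\mathbb P(U>u)\le\sum_{\theta\in\Theta}Ce^{-cu-c|\theta-\theta^*|/(4\tau)}\le Ce^{-cu}.$$
Let $\mathcal E_\xi$ be the intersection of the event of Lemma A.2 with $\{U\le\log^2n\}$.

**Contraction.** By (A.2) and (A.8), for $\theta\in\Theta$ both $S(\theta)$ and $[S(\theta)]$ lie within
$$\tfrac12|\theta-\theta^*|+C\tau(1+U)$$
of $\theta^*$. On $\mathcal E_\xi$ the last term is $o(1)$. By induction, every iterate is within $\eta_0/2$ of $\theta^*$ and so belongs to $\Theta$. Since $2^{-J}\le1/n\le\tau$, both $\theta^{(J)}$ and $\hat\theta_\xi$ are within $C\tau(1+U)$ of $\theta^*$. This proves the first claim and (A.5).

**Linearization.** Fix $u$. On $\mathcal E_\xi\cap\{U\le u\}$, the iterate $\theta^{(J)}$ is one of the lattice points within $C\tau(1+u)$ of $\theta^*$. These points do not depend on $\mathcal D_1$, and their number is at most a constant $C_u$. For each of them, Lemma A.2 and (A.1) show that $\zeta_\theta-\Lambda$ has conditional second moment $o(\tau^2)$.

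On $\{U>u\}$ we use Cauchy–Schwarz, (A.5) and $\mathbb E|\Lambda|^2\le C\tau^2$. With (A.8), the left side of (A.6) is therefore at most
$$Ch^{\beta-1}+C_u\,o(\tau)+C\tau e^{-cu/2}.$$
Letting $n\to\infty$ and then $u\to\infty$ proves (A.6).

**The linear term.** Let $E$ equal $E_0$ on the first ball and $E_\xi$ on the second, if there is one. By Lemma 1.2, $\Phi^\circ$ is a polynomial of degree at most $k$ on each ball. The reproducing property gives
$$\mathbb P_N[\Phi^\circ\varepsilon]/p(0)=\int_D\Phi^\circ E\,dz.$$
The function $E-E_0((w^\top z)e_1)$ has degree at most $k$ on each ball. Since $w_1=1$, it vanishes on the first axis of the first ball. It therefore equals $\lambda^\top\Phi$ for some $\lambda$. As $\Phi^\circ$ is orthogonal to all functions of $w^\top z$, we get $\int_D\Phi^\circ E\,dz=\Gamma^\circ\lambda$. Thus $ah\Lambda=\lambda$, which is (A.7). ∎

### A.3 Proof of Theorem 3.4

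We prove the bounds for any tuning that satisfies Assumption 2. All the events $\mathcal E_\xi$ hold with probability $1-O(1/n)$, and we work on their intersection.

Let $\hat w=\nabla_zG_{\hat\theta_0}(0)$. By (A.5), $\hat w-w=O_P(\tau)$. The numbers $\tilde a$ and $a$ have the same sign, and $\nabla\mu(0)=aw$. Hence $\hat\nu-\nu=O_P(\tau)$.

For the mean, put $N_2=mbMh^{d-1}\asymp mb\rho^{d-1}$. For $i\in T$, let $\xi(i)$ be the center of its ball and $z_i$ its local coordinate, and put $u_i=\hat g(X_i)/b$. Let $F_\xi$ be polynomials determined by $\mathcal D_1$. In the notation (B.1), applied on $\mathcal B(\xi,h)$,
$$\mathbb E\Big[\frac1{N_2}\sum_{i\in T}u_i^jF_{\xi(i)}(z_i)\,\Big|\,\mathcal D_1\Big]=\frac1M\sum_{\xi\in\mathcal C}\int_{-1}^1u^j\,\pi_{\hat\theta_\xi}[F_\xi](ub/h)\,du. \tag{A.9}$$
By Lemma B.1(i), the corresponding conditional variance is at most $C(N_2M)^{-1}\sum_\xi\|F_\xi\|_\infty^2$.

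Take $F_\xi=1$. By Lemma B.1(i) and Chebyshev's inequality, the Gram matrix of the powers of $u_i$, divided by $N_2$, has eigenvalues in $[c,C]$ with probability tending to one. On that event,
$$W_i=\frac1{N_2}\sum_{0\le j<\alpha}\lambda_ju_i^j\ \text{ with }|\lambda_j|\le C,\qquad|T|\le CN_2,\qquad\sum_TW_i^2\asymp\frac1{N_2}. \tag{A.10}$$
If $A_\xi\ge0$ are determined by $\mathcal D_1$, then (A.9), (A.10) and Markov's inequality give
$$\sum_T|W_i|A_{\xi(i)}=O_P\Big(\max_\xi\mathbb E[A_\xi\mathbb 1_{\mathcal E_\xi}]\Big). \tag{A.11}$$

Let $\Delta_i=\hat g(X_i)-g(X_i)$. Then $|\Delta_i|\le Ch|\hat\theta_{\xi(i)}-\theta^*_{\xi(i)}|+Ch^\beta=o(1)$. By (A.2), (A.5) and (A.11), $\sum_T|W_i\Delta_i|=O_P(N^{-1/2})$.

Next, for $i\in T$,
$$f(g(X_i))=q(\hat g(X_i))-a\Delta_i+O(b^\alpha)+o(1)|\Delta_i|.$$
For $\alpha>1$ this follows from item 3 of Assumption 1, since $q'(0)=a$ and $|g(X_i)|\le b+|\Delta_i|$. For $\alpha=1$ we have $q=f(0)$, and it follows from the bound on $f^\sharp$. The weights reproduce $q$, and $q(0)=\mu(0)$. Therefore
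$$\hat\mu-\mu(0)=\sum_TW_i\varepsilon_i-a\sum_TW_i\Delta_i+O_P(b^\alpha)+o_P(N^{-1/2}). \tag{A.12}$$
The weights do not depend on the responses in $\mathcal D_2$, so the first sum is $O_P(N_2^{-1/2})$. The total error is $O_P(N^{-1/2}+N_2^{-1/2}+b^\alpha)$.

Both tunings in the theorem satisfy Assumption 2, because $\beta>1$ and $2\alpha+1<2\beta+d$. Substituting them gives the stated rates. When $\beta<\alpha d$, the term $N^{-1/2}$ dominates by a power of $n$, which absorbs the logarithm from $\rho$. ∎

### A.4 Proof of Lemma 3.1

Differentiate (A.7) at $z=0$ for $\xi=0$, and use (A.6). This gives
$$\hat w-w=\frac{\nabla E_0(0)-\partial_1E_0(0)\,w}{ah}+O_P(h^{\beta-1})+o_P(\tau).$$
The map $v\mapsto\operatorname{sign}(a)v/|v|$ has derivative $\operatorname{sign}(a)(I_d-\nu\nu^\top)/|w|$ at $w$, and this derivative annihilates $w$. The first expansion follows.

For $i\in T$ we have $|w^\top z_i|\le b/h+C|\hat\theta_{\xi(i)}-\theta^\circ|=o(1)$. Also $\mathbb E\|E_\xi\|_\infty^2\le C/N$ and $\sum_TW_i=1$. Hence (A.3), (A.6), (A.7) and (A.11) give
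$$-a\sum_TW_i\Delta_i=E_0(0)-\sum_TW_iE_{\xi(i)}(z_i)+O_P(h^\beta)+o_P(N^{-1/2}).$$

By (A.10) and (A.12), it remains to show that $N_2^{-1}\sum_Tu_i^jE_{\xi(i)}(z_i)=o_P(N^{-1/2})$ for each $j<\alpha$. Given $\mathcal D_1$, its variance is $O_P(1/(NN_2))$. By (A.9) and Lemma B.1(ii), its conditional mean is
$$p(0)\int_{-1}^1u^j\,du\cdot\frac1M\sum_{\xi\in\mathcal C}\pi^\circ[E_\xi](0)+o_P(N^{-1/2}).$$
The variables $\pi^\circ[E_\xi](0)$ are centered and have variance at most $C/N$. They are uncorrelated because the balls are disjoint. Their average is thus $O_P((MN)^{-1/2})$, and $M\to\infty$. ∎

### A.5 Proof of Theorem 3.2

It suffices to argue along an arbitrary sequence of pilot samples satisfying Lemma A.1. By passing to subsequences, we may assume that the ordering of the coordinates is fixed and that the deterministic ratio $N/N_2$ converges in $[0,\infty]$.

The kernel $\mathcal K$ is invariant when an orthogonal map is applied to both arguments. Hence the covariance of $\sqrt N(E_0(0),\nabla E_0(0))$ tends to
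$$\frac{\sigma^2(0)}{p(0)}\operatorname{diag}(\kappa_0,\kappa_1I_d).$$
The third absolute moments of its summands add up to $O(N^{-1/2})$. Lyapunov's theorem gives asymptotic normality.

By (A.9) and Lemma B.1, the normalized Gram matrix of step 5 converges in probability to a fixed positive definite matrix. So $N_2\sum_TW_i^2$ converges in probability to a constant $v>0$.

Condition on $\mathcal D_1$ and on the covariates of $\mathcal D_2$. By (A.10), $N_2^{3/2}\sum_T|W_i|^3\le CN_2^{-1/2}$. Since $\rho\to0$, we have $\sigma^2(X_i)\to\sigma^2(0)$ uniformly over $T$. By Lyapunov's theorem, the conditional law of $\sqrt{N_2}\sum_TW_i\varepsilon_i$ converges in probability to $\mathcal N(0,v\sigma^2(0))$. This term is therefore asymptotically independent of $E_0$.

The bandwidth conditions give $h^{\beta-1}=o(\tau)$ and $h^\beta+b^\alpha=o_P(s_n)$. Lemma 3.1 and Slutsky's theorem complete the proof. ∎

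### A.6 Proof of Theorem 3.5

We use bump perturbations, as in Stone (1980), and the two-point bound (Tsybakov, 2009, Theorem 2.2). That bound says the following. If two sample laws have Kullback–Leibler divergence at most $K$ and their parameters are $2\delta$ apart, then every estimator errs by at least $\delta$ with probability at least $e^{-K}/4$ under one of them.

Let $X$ be uniform on $[-\frac12,\frac12]^d$ and let $\varepsilon$ be independent standard normal noise. The divergence is then $\frac n2\int(\mu_1-\mu_0)^2$. The base model is $f(t)=t$, $g(x)=x_1$. Let $\psi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

First replace $g$ by $x_1+ch^\beta(1+x_2/h)\psi(|x|/h)$. For small $c$ the law stays in $\mathcal P$. The mean at $0$ changes by $ch^\beta$, and the direction by an amount of order $h^{\beta-1}$. The divergence is at most $Cnh^{2\beta+d}=C$.

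Next keep $g=x_1$, and replace $f$ by $t+\frac12\lambda\psi(t/b)$ with $\lambda=\min\{b^\alpha,b\,\omega(b)\}$. The remainder $f^\sharp$ vanishes on $[-b,b]$ and has total variation $\lambda$. So items 3 and 4(a) of Assumption 1 hold, with $q(s)=\lambda/2+s$ if $\alpha>1$ and $q=\lambda/2$ if $\alpha=1$. The mean at $0$ changes by $\lambda/2$, and the divergence is at most $Cn\lambda^2b\le C$. ∎

## Appendix B. Supplementary results

These lemmas are deterministic and use the notation of Appendix A.2. Throughout, $|\theta-\theta^\circ|\le\eta_0$. On each ball put $\Psi_\theta(z)=(G_\theta(z),z')$. The map $\Psi_{\theta^\circ}$ is linear and invertible. If $\eta_0=\eta_0(d,k)$ is small, then:

- $\frac12\le\partial_1G_\theta\le\frac32$, so $\Psi_\theta$ is injective;
- $\Psi_\theta(\mathcal B)$ contains a fixed cube $Q$ centered at $0$;
- $|\Psi_\theta^{-1}-\Psi_{\theta^\circ}^{-1}|\le C|\theta-\theta^\circ|$ on $\Psi_\theta(\mathcal B)$.

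For a function $F$ on one ball, the image of $Fp\,dz$ under $G_\theta$ has density
$$\pi_\theta[F](t)=\int_{A_\theta(t)}\frac{Fp}{\partial_1G_\theta}\big(\Psi_\theta^{-1}(t,z')\big)\,dz',\qquad A_\theta(t)=\{z':(t,z')\in\Psi_\theta(\mathcal B)\}. \tag{B.1}$$
Write $\pi^\circ[F]$ for this density when $\theta=\theta^\circ$ and $p\equiv1$. On $(-|w|,|w|)$, it is continuous for polynomial $F$, and $\pi^\circ[1]$ is positive.

**Lemma B.1 (Sections).**

*(i) We have $c\le\pi_\theta[1](t)\le C$ for $|t|\le c$.*

*(ii) Suppose Assumption 3 holds and $|\theta-\theta^\circ|=o(1)$. Then, for polynomials $F$ of degree at most $k$,*
$$\sup_t\big|\pi_\theta[F](t)-p(0)\pi^\circ[F](t)\big|\le o(1)\|F\|_\infty,\qquad\text{and}\qquad\int_D|\Phi_\theta-\Phi^\circ|^2dz=o(1).$$

*Proof.* Part (i) follows from (B.1) and $Q\subseteq\Psi_\theta(\mathcal B)$.

For (ii), the integrand of (B.1) differs from $p(0)F(\Psi_{\theta^\circ}^{-1}(t,z'))$ by at most $o(1)\|F\|_\infty$. On the symmetric difference of $A_\theta(t)$ and $A_{\theta^\circ}(t)$, one of the two functions $w'^\top z'\pm\sqrt{1-|z'|^2}$ is within $C|\theta-\theta^\circ|$ of $t$. These functions have null level sets, so their distribution functions are uniformly continuous. The symmetric difference thus has measure $o(1)$, uniformly in $t$. This proves the first bound.

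A slab mean of $\Phi$ is a ratio of averages of the densities (B.1), summed over the balls. Hence $\Phi_\theta-\Phi^\circ\to0$ uniformly on $\{|w^\top z|\le(1-\delta)|w|\}$, for each $\delta>0$. Both functions are bounded, and the volume of the complement tends to zero with $\delta$. ∎

**Lemma B.2 (Nondegeneracy).** *If $\eta_0$ is small enough, then $\Gamma^\circ\succeq cI$ and $\Gamma_\theta\succeq cI$.*

*Proof.* Take one copy of $Q$ for each ball of $D$. In $L^2$ of their disjoint union, let $\mathcal H$ be the closed subspace of functions that depend only on the first coordinate and agree across copies. For a unit vector $u$, let $\delta(u,\theta)$ be the distance from $(u^\top\Phi)\circ\Psi_\theta^{-1}$ to $\mathcal H$. Slab means are functions of $G_\theta$, so a change of variables gives
$$u^\top\Gamma_\theta u\ge c\,\delta(u,\theta)^2,\qquad u^\top\Gamma^\circ u\ge c\,\delta(u,\theta^\circ)^2.$$

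Suppose $\delta(u,\theta^\circ)=0$. Then $u^\top\Phi=\chi(w^\top z)$ on all of $D$, for a single polynomial $\chi$. On the first axis of the first ball, $\Phi=0$ and $w^\top z=z_1$. So $\chi=0$, and hence $u=0$, a contradiction.

By compactness of the range of $(u,w)$, we get $\delta(u,\theta^\circ)\ge c$. Finally, $\delta(u,\theta)\ge\delta(u,\theta^\circ)-C\eta_0$. ∎

The last lemma is the source of the contraction, and the only place where item 4 of Assumption 1 is needed.

**Lemma B.3 (Effect of the rough link).** *We have*
$$\Big|\int_D\Phi_\theta\,r(G)\,p\,dz\Big|\le o(1)(|\theta-\theta^*|+\tau).$$

*Proof.* By (A.2) and (A.3), we may choose $\eta=C(|\theta-\theta^*|+\tau)$ so that
$$|G-G_\theta|+|\nabla_z(G-G_\theta)|+\tau\le\eta\quad\text{on }D.$$
For any function $\varphi$ of bounded variation, integrating the increments of its cumulative variation gives
$$\int_{t_1}^{t_2}\operatorname{pV}(\varphi,[t-\eta,t+\eta])\,dt\le2\eta\operatorname{pV}(\varphi,[t_1-\eta,t_2+\eta]). \tag{B.2}$$

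*Case 4(a).* The function $\Phi_\theta p$ integrates to zero on each slab. We may therefore replace $r(G)$ by $r(G)-r(\tau\lfloor G_\theta/\tau\rfloor)$, whose modulus is at most $\operatorname{pV}(r,[G-\eta,G+\eta])$. The function $G$ is bounded. Since $\partial_1G\ge\frac12$, the image of $dz$ under $G$ has a bounded density. By (B.2) and (A.4), the integral is $o(1)\eta$.

*Case 4(b).* Let $\varpi=(\varpi^0,\varpi^1)$ be the density of the image of $(1,\Phi)p\,dz$ on $D$ under $G$. Define $\varpi_\theta$ in the same way for $G_\theta$.

Fix a ball and a value of $z'$. Its contribution to $\varpi_\theta$ in (B.1) is a bounded Lipschitz function of $t$ on an interval, and zero elsewhere. Here we use that $p$ is Lipschitz and $G_\theta$ is a polynomial. Replacing $G_\theta$ by $G$ moves the endpoints by at most $\eta$, and changes the values on the common interval by at most $C\eta$. Integrating over $z'$ gives
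$$\operatorname{pV}(\varpi_\theta,\mathbb R)\le C,\qquad\|\varpi-\varpi_\theta\|_{L^1}\le C\eta.$$

The conditional mean of $\Phi$ given $G=t$ is $R(t)=\varpi^1(t)/\varpi^0(t)$. At a point where $G=t$, the slab mean $\bar R=\Phi-\Phi_\theta$ equals $\bar\varpi^1/\bar\varpi^0$, where $\bar\varpi$ is the average of $\varpi_\theta$ over a subinterval of $[t-\eta,t+\eta]$. Since $\bar R$ is bounded,
$$\begin{aligned}\varpi^0(t)\,|R(t)-\bar R|&=\big|\varpi^1(t)-\bar\varpi^1-(\varpi^0(t)-\bar\varpi^0)\bar R\big|\\&\le C|\varpi(t)-\varpi_\theta(t)|+C\operatorname{pV}(\varpi_\theta,[t-\eta,t+\eta]).\end{aligned}$$
Integrating in $t$ and using (B.2) gives $\int_D|R(G)-\bar R|\,p\,dz\le C\eta$. Finally, $\Phi-R(G)$ is orthogonal to $r(G)$ under $p\,dz$. By (A.4),
$$\Big|\int_D\Phi_\theta\,r(G)\,p\,dz\Big|=\Big|\int_D(R(G)-\bar R)\,r(G)\,p\,dz\Big|\le o(1)\eta.\qquad∎$$
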